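# Signal Analysis from Digitized Spectrogram Level Sets: The Critical Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrogram level set discards the phase of the short-time Fourier transform and keeps one bit of its modulus. We determine when this loses statistical information. Suppose that one level set of the Gabor spectrogram of a signal in white noise is recorded on a grid of mesh $h$, in a time-frequency window of size $L$. If $h\le(\log L)^{-a}$ with $a>1/4$, these bits asymptotically recover the output of every matched filter supported in the bulk of the window, up to one common phase. If $h^4\log L\to\infty$, no test detects a spread-out signal of bounded energy better than chance. More generally, with $J$ thresholds, detecting such a signal requires strength of order at least $L^{ch^4/J^2}$. Every digitization of fixed resolution therefore loses a polynomial factor against the matched filter, for every signal in this class and every test. The obstruction is a Mermin–Wagner phenomenon for the phase of white noise conditioned on its digitized spectrogram.

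**Keywords:** Gabor spectrogram, level sets, Gaussian analytic function, signal detection, quantization, phase synchronization

## 1 Introduction

The Gabor transform of a signal $x$ is
$$V_gx(u,v)=\int x(t)\,g(t-u)\,e^{-2\pi ivt}\,dt,\qquad g(t)=2^{1/4}e^{-\pi t^2}.$$
Its squared modulus is the spectrogram [10]. Many methods of signal analysis use only geometric features of this picture. Classical methods follow its peaks. Flandrin [6] proposed using its zeros, which for white noise are those of a Gaussian analytic function [3]. See [18, 21] for later developments.

Ghosh, Lin and Sun [9] introduced a statistical theory based on level sets. They showed that a Hermite function of index at most $k_0$ can be detected and identified from level sets in a window of size $L$, once its strength is a large multiple of $k_0^{1/4}\sqrt{\log L}$. Their algorithm works with a binary image on a grid. They present the continuous theory as the limit of fine discretization, and they ask for results on broader classes of signals. Level sets of averaged spectrograms have since been used to estimate time-frequency masks [23].

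The underlying question is how much information such an image contains. With complete data, the matched filter detects a known waveform at constant strength, however long it lasts. For chirps this performance can be obtained from suitable time-frequency distributions [4]. Can it be obtained from a thresholded spectrogram?

For exact level sets there is reason to expect so. Suppose two Gabor transforms share a bounded component of an upper level set. Their ratio is analytic and zero-free there, and has modulus one on the boundary, so it is constant. This argument says nothing about an image with finitely many pixels.

We show that the limits $h\to0$ and $L\to\infty$ do not commute, and we locate the transition at
$$h=(\log L)^{-1/4+o(1)}.$$
On finer grids, one level set is asymptotically as good as the complete data modulo a global phase. On coarser grids, spread-out signals of bounded energy are invisible. At fixed resolution the loss is a power of $L$, for any finite number of grey levels.

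The exponent has a simple explanation. A unit length of level curve passes about $1/h$ pixels, and the closest of them lies at distance about $h^2$. The image therefore determines local phase differences to precision $h^2$. In two dimensions such errors accumulate to a variance of order $h^4\log L$. A weak, spread-out signal can be detected only if the phase is coherent across its support.

The closest earlier work on this mechanism is by Abbe, Massoulié, Montanari, Sly and Srivastava [1]. They proved that angles on $\mathbb Z^2$ cannot be synchronized at long range from differences corrupted by independent noise with a smooth positive density. They also computed the logarithmic error of the linearized problem. Their obstruction is of Mermin–Wagner type [15, 16]; see [8] for the situation in higher dimensions.

Our observations have no measurement noise. They impose hard constraints on a strongly dependent analytic field. Richthammer [22] and Miłoś and Peled [17] treat hard constraints by deformations that slow down near the constraints. We build such a deformation from the metric of a logarithmic barrier, using a cancellation known in optimization as strong self-concordance [13]. For the positive result we compare two posterior samples, as in [7]. Both parts use a finite-range approximation familiar from Gaussian percolation [19].

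Deterministic uniqueness and stability for Gabor phase retrieval are studied in [2, 11, 12], and one-bit phase retrieval from independent Gaussian measurements in [5]. These works do not address the information in a digitized noisy spectrogram.

Section 2 fixes notation, Section 3 states two results on pure noise, and Section 4 gives their consequences for signal analysis. Section 5 describes the estimator, and Section 6 contains the proofs.

## 2 STFT and white noise

### 2.1 The short-time Fourier transform

Identify the time-frequency plane with $\mathbb C$. Write $B_L=[-L,L]^2$, and write $\mathbb D(z,r)$ for an open disc. Let $\mathcal F\subset L^2(\mathbb C)$ consist of the square-integrable functions $e^{-\pi|z|^2/2}F(z)$ with $F$ entire, and let $P$ be the orthogonal projection onto $\mathcal F$.

The Bargmann transform identifies a signal $x\in L^2(\mathbb R)$ isometrically with an element $f\in\mathcal F$ such that $|V_gx(u,v)|=|f(u-iv)|$; see [10, Chapter 3]. We call $f$ itself the signal. The Hermite functions become
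$$e_k(z)=(\pi^k/k!)^{1/2}z^ke^{-\pi|z|^2/2},\qquad \sup|e_k|\le(2\pi k)^{-1/4}\quad(k\ge1).$$

Time-frequency shifts act by $\tau_uf(z)=e^{i\pi\operatorname{Im}(\bar uz)}f(z-u)$. The unit vectors $k_p=\tau_pe_0$ satisfy $f(p)=\langle f,k_p\rangle$ for $f\in\mathcal F$. Moyal's identity reads
$$\int_{\mathbb C}|\langle f,\tau_us\rangle|^2\,du=\|f\|^2\|s\|^2,\qquad f,s\in\mathcal F. \tag{1}$$

### 2.2 Gaussian white noise

Let $N$ be standard complex white noise on $\mathbb C$, so that $\mathbb E|\langle N,v\rangle|^2=\|v\|^2$. For a signal $f$, put
$$Z=f+N,\qquad Y(p)=\langle Z,k_p\rangle .$$
Then $Y=f+\sum_k\xi_ke_k$ with independent standard complex Gaussians $\xi_k$. Thus $|Y|^2$ is the spectrogram of the signal plus complex white noise on the line. The law of $N$ is invariant under each $\tau_u$, and under multiplication by any deterministic unimodular function.

We use two elementary facts.

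**(F1)** If $G$ is $e^{-\pi|z|^2/2}$ times an entire function, then $|G(p)|\le C\|G\|_{L^2(\mathbb D(p,1))}$. Suppose also that $G$ is centered Gaussian, with standard deviation at most $\varsigma$ on $\mathbb D(p,r+1)$. Then $\sup_{\mathbb D(p,r)}|G|$ has $L^q$ norm at most $C_{q,r}\varsigma$.

**(F2)** The modulus of a circular complex Gaussian with variance $\varsigma^2$ and arbitrary mean has a density that is bounded by $C/\varsigma$ and is $C/\varsigma^2$-Lipschitz.

The first follows from the mean value inequality. The second follows by integrating the Gaussian density and its gradient over circles.

### 2.3 Digitization

Fix thresholds $\Theta=\{\theta_1,\dots,\theta_J\}\subset(0,\infty)$ and a grid $\Gamma=o+h\mathbb Z^2$ with $0<h\le1$. We call the points of $\Gamma$ *pixels*. The *bits* at a pixel $p$ and the *resolution* are
$$S_p=\big(\mathbf 1\{|Y(p)|\ge\theta_j\}\big)_{j\le J},\qquad \rho=J/h^2 .$$
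The case $J=1$ is a single pixelated level set.

For $w\ge1$, let $\tilde k_p=k_p\mathbf 1_{\mathbb D(p,w)}$, so that $\|k_p-\tilde k_p\|^2=e^{-\pi w^2}$. Put $\tilde Y(p)=\langle Z,\tilde k_p\rangle$, and let $\tilde S$ be the bits of $\tilde Y$. This truncated model is only a tool in the proofs.

## 3 The digitized spectrogram of white noise

In this section $f=0$. Our first result says that the bits do not transmit phase over long distances, even if the noise is completely revealed far away.

**Theorem 1.** *There are absolute constants $c,C,w_0>0$ such that, for every grid, every $\Theta$, every $z\in\mathbb C$, and all $r\ge w\ge\max(w_0,\rho)$,*
$$\mathbb E\,\Big|\mathbb E\big[\tilde Y(z)\,\big|\,\tilde S,\ N|_{\mathbb C\setminus\mathbb D(z,r)}\big]\Big|^2\le C\,(w/r)^{c/\rho^2}.$$

For one threshold, this bound becomes small at distances $\exp(Ch^{-4})$. The next result shows that the exponent $4$ is correct. A *replica* of $Y$ given some bits is a conditionally independent copy of $Y$ given those bits.

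**Theorem 2.** *Fix one threshold $\theta>0$ and $\epsilon\in(0,1/100)$. Let $\Gamma=h\mathbb Z^2$, and let $L\to\infty$ with*
$$1/16\le h^{4-8\epsilon}\log L\le1 .$$
*There is $\ell\in[L/5,L/4]$ such that a replica $Y'$ given the bits in $B_{2\ell}$ satisfies, uniformly in such $h$,*
$$\mathbb E\min_{|\alpha|=1}\frac1{\ell^2}\int_{B_\ell}|Y'-\alpha Y|^2\longrightarrow0 .$$

## 4 Signal analysis via digitized level sets

### 4.1 The generative and observational models

- *Generative model.* The data are $Z=f+N$ with $f\in\mathcal F$.
- *Observational model.* The offset $o$ is uniform on $[0,h)^2$ and independent of $N$. We observe $o$ and the bits $S_p$ for $p\in\Gamma\cap B_L$.

The random offset prevents a signal from being tuned to the grid. Corollary 1 below needs no random offset.

### 4.2 Signal detection

Let $\|s\|=1$ and $\lambda>0$. We test $f=0$ against $f=\lambda s$. Let $\mathcal R(\lambda s)$ be the least possible sum of the two error probabilities in our observational model.

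The law of the spectrogram is the same under $\lambda s$ and $\lambda e^{it}s$. Averaging the likelihood ratio of the complete data over $t$ gives an increasing function of $|\langle Z,s\rangle|$. Hence
$$\mathcal R(\lambda s)\ge\mathcal R^*(\lambda):=1-d_{TV}\big(|\xi|,|\lambda+\xi|\big),$$
where $\xi$ is a standard complex Gaussian. The right side is the risk of the matched filter with unknown phase. It does not depend on $s$, and it tends to zero as $\lambda\to\infty$.

**Theorem 3.** *For every $\gamma\in(0,1]$ there are $c,C>0$ with the following property. For all $L\ge2$, $h\le1$, $\Theta$ and $\lambda>0$, and every unit signal $s$ with $\sup|s|\le L^{-\gamma}$,*
$$\mathcal R(\lambda s)\ge1-C(1+\lambda)\,L^{-c/\rho^2}. \tag{2}$$

The hypothesis says only that the energy of $s$ is spread out. It covers long tones, long chirps and high Hermite modes. For the Hermite family of [9], with complex noise, any fixed grid may be used.

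**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds. Fix any grid and let $k_0\ge L^2$. For every $\lambda>0$, inequality (2) holds with $s=e_k$ for some $k\le k_0$.*

By a union bound, complete data detect all these modes at strength $O(\sqrt{\log k_0})$. Thus, for $k_0\asymp L^2$, a polynomial loss of the kind seen in [9] cannot be removed by any test at fixed resolution.

### 4.3 Signal estimation

**Theorem 4.** *Fix one threshold $\theta>0$ and $a>1/4$. There is $\varepsilon_L\to0$ with the following property. If $h\le(\log L)^{-a}$, there are a randomized estimator $\hat Y\in L^2(\mathbb C)$, computed from the observations, and a unimodular random variable $\alpha$ such that*
$$\mathbb E_f\big|\langle\hat Y,s\rangle-\alpha\langle Z,s\rangle\big|\le e^{\|f\|^2}\Big(\varepsilon_L+\|s\mathbf 1_{\mathbb C\setminus B_{L/10}}\|\Big)$$
*for all $f\in\mathcal F$ and all unit $s\in\mathcal F$. The estimator and $\alpha$ are defined without reference to $f$ or $s$.*

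Suppose that $f$ has bounded energy and lies in a known subspace of fixed dimension, concentrated in $B_{L/10}$. Then one binary image recovers the maximum likelihood estimator based on the complete data, up to a global phase. The theorem also applies to the exact level set, which determines its own pixelations.

### 4.4 The critical resolution

**Theorem 5.** *Fix one threshold $\theta>0$, and fix $\lambda,\gamma>0$. Let $s_L$ be unit signals with $\sup|s_L|\le L^{-\gamma}$ and $\|s_L\mathbf 1_{\mathbb C\setminus B_{L/10}}\|\to0$. If $h=(\log L)^{-a}$, then*
$$\lim_{L\to\infty}\mathcal R(\lambda s_L)=\begin{cases}1,&0\le a<1/4,\\ \mathcal R^*(\lambda),&a>1/4.\end{cases}$$

The modes $s_L=e_{\lfloor L^2/100\rfloor}$ are an example.

## 5 Algorithm for signal reconstruction from one level set

The estimator in Theorem 4 is a posterior sample under the pure-noise model. Choose $\epsilon\in(0,1/100)$ with $1/(4-8\epsilon)<a$, and let $L$ be large.

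1. Choose a multiple $h'$ of $h$ with $1/16\le(h')^{4-8\epsilon}\log L\le1$. Let $\ell$ be given by Theorem 2 for the mesh $h'$.
2. Choose $K\in\mathbb N$ with $L/20\le Kh\le L/10$. Pick $u$ uniformly from $o+h\{0,\dots,K-1\}^2$. Then $u$ is uniform on $[0,Kh)^2$.
3. Draw $Y'$ from the pure-noise law of $\tau_{-u}Y$, conditioned on its observed bits on $h'\mathbb Z^2\cap B_{2\ell}$.
4. Return $\hat Y=\tau_u(Y'\mathbf 1_{B_\ell})$.

We make no claim about the computational cost of Step 3.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

Constants in this subsection are absolute. After a shift we may take $z=0$, and we write $\mathbb D(r)=\mathbb D(0,r)$. Say that a random variable $X$ has *charge one* if $X(e^{it}N)=e^{it}X(N)$ for all real $t$.

**Proposition 1.** *Let $r\ge10w$. Let $X\in L^2$ have charge one and depend only on $N|_{\mathbb D(r)}$. Then $G=\mathbb E[X\mid\tilde S,N|_{\mathbb D(4r)^c}]$ satisfies $\|G\|_2^2\le(1-c\rho^{-2})\|X\|_2^2$.*

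To deduce the theorem, put $r_j=5w\,8^j$ and
$$X_j=\mathbb E\big[\tilde Y(0)\mid\tilde S,N|_{\mathbb D(r_j)^c}\big].$$
Each $X_j$ has charge one. The bits with $|p|\ge r_j+w$ are functions of the revealed noise, and the remaining bits involve only $N|_{\mathbb D(r_j+2w)}$. By independence, $X_j$ depends only on $N|_{\mathbb D(2r_j)}$. The tower property and Proposition 1 with $r=2r_j$ give $\|X_{j+1}\|_2^2\le(1-c\rho^{-2})\|X_j\|_2^2$. Iterating proves Theorem 1.

To prove the proposition, we rotate the phase of the inner noise and add a correction that keeps the bits unchanged. Let $\phi$ equal $1$ on $\mathbb D(2r)$, vanish outside $\mathbb D(3r)$, and be linear in $|z|$ in between. Put $\mathcal A=\{1.5r<|z|<3.5r\}$. Let $\Gamma_1$ be the set of pixels whose disc $\mathbb D(p,w)$ meets $\mathcal A$. Let $\Gamma_0\subset\Gamma_1$ consist of those whose disc meets $\{2r<|z|<3r\}$.

For $\delta>0$ and $d\in\mathbb C^{\Gamma_1}$, define
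$$g_p=\operatorname{dist}(|\tilde Y(p)|,\Theta),\qquad \mu_p=\frac1{\rho(g_p+\delta)},$$
$$\mathcal E(d)=\min_{v\in L^2(\mathcal A)}\Big\{\|v\|^2+\sum_{p\in\Gamma_1}\mu_p^2\,|d_p-\langle v,\tilde k_p\rangle|^2\Big\}.$$

**Lemma 1.** *There are random variables $\Xi_b$, $b\in\mathbb Z^2$, not depending on $\delta$, such that $\mathbb E\,\Xi_b^{1.02}\le C$ and, for every $d$ supported in $\Gamma_0$,*
$$\mathcal E(d)\le\sum_b\Xi_b\max_{p\in b+[0,1)^2}|d_p|^2 .$$

*Proof.* **Step 1: few pixels are close to a threshold.** Write $\Delta_{pq}=\min(1,|p-q|)$. Pairing $k_0$ with $(z-p)(z-q)k_0(z)$, which is orthogonal to $k_p$ and $k_q$, shows that the distance from $k_0$ to their span is at least $c\Delta_{0p}\Delta_{0q}$. The analogous bound holds for one point.

So the Gram determinant of the kernels at $m\le3$ distinct pixels is at least $c\prod_{i<j}\Delta_{p_ip_j}^2$. The same holds for the truncated kernels, because $e^{-\pi w^2/2}$ is negligible compared with $w^{-3}\le h^6$.

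Fix $b$, and put $\nu_p=e^{-|p-b|}/(\rho g_p)$ for $p\in\Gamma_1$. Successive conditioning and (F2) give
$$\mathbb P(\nu_{p_1},\dots,\nu_{p_m}>x)\le Cx^{-m}\,\frac{\prod_ih^2e^{-|p_i-b|}}{\prod_{i<j}\Delta_{p_ip_j}},\qquad m\le3. \tag{3}$$
Let $n(x)=\#\{p:\nu_p>x\}$. We sum (3) over triples, using $3abc\le(ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}$ and the local integrability of $|z|^{-3/2}$. This yields
$$\mathbb E(n(x)-2)_+^3\le6\,\mathbb E\binom{n(x)}3\le Cx^{-3}.$$

Let $p_1,p_2$ be the pixels with the largest and second largest $\nu_p$, and write $\Delta=\Delta_{p_1p_2}$. Set
$$\Sigma=\sum_{p\ne p_1,p_2}\nu_p^2=\int_0^\infty2x\,(n(x)-2)_+\,dx .$$
Since $(n(x)-2)_+$ is an integer, its $L^{5/4}$ norm is at most $C\min(x^{-1},x^{-12/5})$. Minkowski's inequality gives $\|\Sigma\|_{5/4}\le C$. Summing (3) over pairs gives $\mathbb P(\nu_{p_2}>x,\ \Delta\le y)\le Cy/x^2$ for $y<1$.

Hence $W=\min\{\nu_{p_2}^2,\ \Delta^{-4}(1+\Sigma)\}$ satisfies, for $T>1$,
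$$\mathbb P(W>T)\le\mathbb P(1+\Sigma>T^{0.9})+\mathbb P(\nu_{p_2}>T^{1/2},\ \Delta<T^{-1/40})\le CT^{-41/40}.$$
We take $\Xi_b=C(1+\Sigma+W)$.

**Step 2: interpolation.** Let $d^b$ be the restriction of $d$ to $b+[0,1)^2$. The cost of a function $v$ will be
$$\int e^{|z-b|}|v|^2+\sum_pe^{|p-b|}\mu_p^2\,|d^b_p-\langle v,\tilde k_p\rangle|^2. \tag{4}$$
Normalize so that $\max|d^b|=1$. We have two choices of $v$.

The first is the multiple of $\tilde k_{p_1}$ that interpolates $d^b$ at $p_1$. It satisfies $|v(z)|\le Ce^{-3|z-b|}$, so it costs at most $C(1+\nu_{p_2}^2+\Sigma)$.

The second is the combination of $\tilde k_{p_1}$ and $\tilde k_{p_2}$ that interpolates at both pixels. Their Gram matrix has determinant at least $c\Delta^2$. Its off-diagonal entry has modulus at most $e^{-\pi|p_1-p_2|^2/4}$, and vanishes if $|p_1-p_2|\ge2w$. Thus $|v(z)|\le C\Delta^{-2}e^{-3|z-b|}$, and the cost is at most $C\Delta^{-4}(1+\Sigma)$.

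Both choices are supported within $3w$ of $\Gamma_0$, and hence in $\mathcal A$. Undoing the normalization, we obtain $v_b\in L^2(\mathcal A)$ with cost at most $\Xi_b\max|d^b|^2$.

Finally, use $v=\sum_bv_b$ in the definition of $\mathcal E(d)$. Since $\sum_be^{-|z-b|}\le C$, Cauchy–Schwarz bounds $\mathcal E(d)$ by a constant times the sum of the costs (4). ∎

*Proof of Proposition 1.* **Step 1: the correction.** Under the rotation $N\mapsto e^{it\phi}N$, the value $\tilde Y(p)$ has initial velocity $i\phi(p)\tilde Y(p)+\beta_p$, where
$$\beta_p=i\langle N,(\phi-\phi(p))\tilde k_p\rangle .$$
The vector $\beta$ is supported in $\Gamma_0$.

On a unit square with corner $b$, write $-i\beta_p$ as
$$\langle N,(\phi-\phi(b))k_p\rangle+(\phi(b)-\phi(p))Y(p)$$
plus a Gaussian error of standard deviation at most $Cr^{-1}we^{-\pi w^2/2}$. The square contains at most $Cw$ pixels. By (F1), the maximum of $|\beta_p|$ over the square has $L^q$ norm at most $C_q/r$.

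Only $O(r^2)$ squares meet $\Gamma_0$. Lemma 1 and Hölder's inequality therefore give
$$\mathbb E\,\mathcal E(\beta)\le C. \tag{5}$$
The same bound holds if $\beta$ is computed from an independent copy of $N$.

Let $E$ be the complex span of the functions $\tilde k_p\mathbf 1_{\mathcal A}$, $p\in\Gamma_1$. For $x\in E$, put
$$(Kx)_p=\langle x,\tilde k_p\rangle,\qquad(\mathsf Bx)_p=i\langle x,(\phi-\phi(p))\tilde k_p\rangle .$$
Let $\Omega=\operatorname{diag}(\mu_p)$, $A=\Omega K$ and $M=I+A^*A$. The minimizer in $\mathcal E(d)$ is $\mathsf Vd$ and its weighted residual is $\mathsf Rd$, where
$$\mathsf V=M^{-1}A^*\Omega,\qquad\mathsf R=\Omega-A\mathsf V,\qquad\mathcal E(d)=\|\mathsf Vd\|^2+\|\mathsf Rd\|^2 .$$

Set $V=\mathsf V\beta$ and $R=\mathsf R\beta$. Let $\partial$ denote differentiation along the corrected velocity $i\phi N-V$. Then
$$\big|\partial|\tilde Y(p)|\big|\le|R_p|/\mu_p=\rho(g_p+\delta)|R_p|\qquad(p\in\Gamma_1). \tag{6}$$
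For $p\notin\Gamma_1$ this derivative is zero, because $\phi$ is constant and $V$ vanishes on $\mathbb D(p,w)$.

**Step 2: the divergence.** Regard $V$ as a function of the projection $N_E$ of the noise onto $E$, with the orthogonal component fixed. For fixed $\delta$, it is a bounded Lipschitz matrix function applied to an affine function. Define
$$\mathfrak d=2\operatorname{Re}\langle N_E,V\rangle-\operatorname{div}V .$$
Gaussian integration by parts gives $\mathbb E[\partial_V\Psi]=\mathbb E[\Psi\mathfrak d]$ for smooth bounded $\Psi$ with bounded gradient. It also gives $\mathbb E\mathfrak d=0$ and
$$\mathbb E\mathfrak d^2=2\,\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((DV)^2\big); \tag{7}$$
see [20, §1.3]. Here and below, traces and Hilbert–Schmidt norms are those of real-linear maps.

Almost everywhere, the derivative of $\mu_p$ in the direction $x$ is $\rho\mu_p^2\operatorname{Re}(\bar a_p(Kx)_p)$, with $|a_p|\le1$. Differentiating $MV=K^*\Omega^2\beta$ gives
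$$DV=2\rho T_1+T_2,\qquad T_1=M^{-1}A^*\mathcal TA,\qquad T_2=\mathsf V\mathsf B,$$
where $(\mathcal T\zeta)_p=R_p\operatorname{Re}(\bar a_p\zeta_p)$. The map $\mathcal T$ commutes with $\Omega$, and $\|\mathcal T\|_{HS}\le\|R\|$.

Put $b_p=\|(\phi-\phi(p))\tilde k_p\|\le C/r$, and let $\mathbf 1_p$ denote a coordinate vector. Define
$$\mathcal E_1=\|\mathsf V\mathsf B\|_{HS}^2+\|\mathsf R\mathsf B\|_{HS}^2,\qquad\mathcal E_2=\sum_{p\in\Gamma_0}b_p^2\,\mathcal E(\mathbf 1_p).$$
The quantity $\mathcal E_1$ is at most twice the average of $\mathcal E(\beta)$ with $\beta$ computed from an independent noise. The quantity $\mathcal E_2$ is the average of $\mathcal E((\pm b_p)_p)$ over independent signs. So (5) and Lemma 1 give $\mathbb E\mathcal E_1+\mathbb E\mathcal E_2\le C$.

Since $\Pi=AM^{-1}A^*$ is a contraction,
$$\operatorname{tr}T_1^2=\operatorname{tr}(\mathcal T\Pi\mathcal T\Pi)\le\|R\|^2,\qquad\operatorname{tr}T_2^2\le\mathcal E_1 .$$
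For the cross term, the identity $A\mathsf V=\Omega-\mathsf R$ gives
$$\operatorname{tr}(T_1T_2)=\operatorname{tr}(\mathcal T\mathsf B\mathsf V)-\operatorname{tr}(M^{-1}A^*\mathcal T\mathsf R\mathsf B).$$
The first trace has modulus at most $\sum_p|R_p|\,b_p\|\mathsf V\mathbf 1_p\|\le\|R\|\mathcal E_2^{1/2}$. The second has modulus at most $\|R\|\mathcal E_1^{1/2}$, since $\|M^{-1}A^*\|\le1$. Now (5) and (7) give
$$\mathbb E\mathfrak d^2\le C\rho^2,\qquad\text{uniformly in }\delta. \tag{8}$$

**Step 3: integration by parts.** Let $F$ be a bounded function of $N|_{\mathbb D(4r)^c}$ and of the finitely many bits with $|p|<4r+w$. Extend $F$ to be affine in each bit. Replace each bit by $\chi((|\tilde Y(p)|-\theta_j)/\delta)$, where $\chi$ is a smooth step from $0$ to $1$ on $[-1,1]$ and $\delta<\min\Theta$. Call the result $F_\delta$.

The rotation $e^{it\phi}$ preserves the law of $N$, multiplies $X$ by $e^{it}$, and fixes the outer noise. Differentiate in $t$, and integrate the $V$-derivative by parts. Since $X$ and the outer noise do not depend on $N_E$, we get
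$$i\,\mathbb E[X\overline{F_\delta}]+\mathbb E[X\overline{F_\delta}\,\mathfrak d]=-\mathbb E[X\,\overline{\partial F_\delta}]. \tag{9}$$

By (6),
$$|\partial F_\delta|\le C'\,\mathcal E(\beta)^{1/2}\,\mathbf 1\{\min_{p\in\Gamma_1}g_p\le\delta\},$$
where $C'$ may depend on everything except $\delta$. Together with (5), this shows that $\partial F_\delta$ is dominated by a variable that is independent of $X$ and tends to zero in $L^1$. So the right side of (9) tends to zero with $\delta$.

The variable $\mathfrak d$ depends only on the noise outside $\mathbb D(r)$, so it is independent of $X$. In particular $\mathbb E[|X|^2\mathfrak d]=0$, and (8) gives
$$|\mathbb E[X\overline{F_\delta}\,\mathfrak d]|=|\mathbb E[X\,\overline{(F_\delta-X)}\,\mathfrak d]|\le C\rho\,\|X\|_2\|F_\delta-X\|_2 .$$
Let $\delta\to0$, and then let $F\to G$ in $L^2$. We obtain
$$\|G\|_2^2\le C\rho\,\|X\|_2\big(\|X\|_2^2-\|G\|_2^2\big)^{1/2}.$$
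So $y=\|G\|_2^2/\|X\|_2^2$ satisfies $y^2\le C\rho^2(1-y)$. As $\rho\ge1$, this implies $y\le1-c\rho^{-2}$. ∎

### 6.2 Proof of Theorem 2

Put $H=\log(1/h)$. Constants may depend on $\theta$ and $\epsilon$ unless they are called absolute, and $h$ is small. Fix $\ell_0\in h\mathbb N$ between $H^{\epsilon/20}/2$ and $H^{\epsilon/20}$.

We first reconstruct the field locally, and then pass through three larger scales.

**Lemma 2.** *Let $Y,Y'$ be any coupling of two pure-noise fields with the same bits in $B_{2\ell_0}$. With probability at least $1-H^{-100}$, there is a unimodular $\alpha$ such that*
$$\sup_{B_{\ell_0}}|Y'-\alpha Y|\le h^{2-\epsilon}.$$

*Proof.* Each event used below fails with probability $O(H^{-101})$. By (F1), we may assume that $|Y|,|Y'|\le H$ on $\mathbb D(0,H)$.

**Step 1: a nearly circular level curve.** Let $\eta_0$ be a small constant. We claim that some $x\in B_{\ell_0}$ satisfies
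$$\sup_{\mathbb D(0,3)}\big|\tau_{-x}Y-\theta e^{\pi/2}k_0\big|\le\eta_0. \tag{10}$$
The expansion $Y=\sum\xi_ke_k$ shows that this event has positive probability for each $x$, even with $\eta_0/4$ in place of $\eta_0$.

Choose at least $\ell_0/2$ centers in $B_{\ell_0}$ whose discs of radius $\sqrt{\ell_0}$ are disjoint. By (F1), the noise outside the disc around $x$ contributes at most $\eta_0/4$ to $Y$ on $\mathbb D(x,3)$, except with probability $e^{-\ell_0}$. The contributions from inside the discs are independent. So the claim fails with probability at most $Ce^{-c\ell_0}$.

The function $\theta e^{\pi/2}k_0$ has modulus $\theta$ on the unit circle. Under (10), the level set of $Y$ therefore has a component bounded by a curve
$$\mathcal C:\ \varphi\mapsto x+r(\varphi)e^{i\varphi},$$
with $r$ close to $1$ in $C^1$. The radial derivative of $|Y|$ near $\mathcal C$ lies between two negative constants.

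Write $\tau_{-x}Y=e^{-\pi|z|^2/2}F$ and $F^*(z)=\overline{F(\bar z)}$. The equation of the curve is
$$F(re^{i\varphi})\,F^*(re^{-i\varphi})\,e^{-\pi r^2}=\theta^2 .$$
By Rouché's theorem, $r$ extends holomorphically to $|\operatorname{Im}\varphi|<1/10$, with $|r-1|<1/10$.

**Step 2: pixels close to the curve.** Put $t=h^{2-\epsilon/4}$, $t'=h^{1/2}$ and $d=H^{-2}$. Let $\psi_t$ be either $t^{-1}\mathbf 1_{(0,t)}$ or $t^{-1}\mathbf 1_{(-t,0)}$. For a square $\square$ of the grid $d\mathbb Z^2$, let $3\square$ be its concentric triple, and set
$$\mathcal N_t=h^2\sum_{p\in3\square}\psi_t(|Y(p)|-\theta).$$

Let $U_p=(\psi_t-\psi_{t'})(|Y(p)|-\theta)$. By (F2), $\mathbb E|U_p|\le C$ and $\mathbb EU_p^2\le C/t$. For distinct $p,q\in3\square$, the conditional standard deviation of $Y(q)$ given $Y(p)$ is comparable to $|p-q|$. Hence (F2) also gives
$$\big|\mathbb E[U_q\mid Y(p)]\big|\le C\min\big(|p-q|^{-1},\,t'|p-q|^{-2}\big)\le C\sqrt{t'}\,|p-q|^{-3/2}.$$
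Summing, we get
$$\mathbb E(\mathcal N_t-\mathcal N_{t'})^2\le C(h^2/t+\sqrt{t'})\le Ch^{\epsilon/4}.$$
By Chebyshev's inequality and a union bound, we may assume that $|\mathcal N_t-\mathcal N_{t'}|\le d^2$ for both signs and all squares meeting $B_{2\ell_0}$.

If $\mathcal C$ meets $\square$, then $\mathcal N_{t'}\ge cd$. Indeed, this sum counts the pixels in a strip along $\mathcal C$ of length at least $cd$ and width at least $ct'\gg h$. Therefore $\mathcal N_t>0$. So within $Cd$ of each point of $\mathcal C$ there are pixels on both sides of $\mathcal C$, at distance at most $Ct$ from it.

**Step 3: comparison inside the curve.** Cauchy's estimates show that $|Y'|$ is $CH$-Lipschitz on $\mathbb D(x,2)$. Put
$$u(\varphi)=|Y'(x+r(\varphi)e^{i\varphi})|^2-\theta^2 .$$
The two fields have the same bits. By Step 2 and the intermediate value theorem, $|u|\le CHt$ on a $Cd$-dense set of angles.

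The function $u$ extends holomorphically to the strip of Step 1, where it is bounded by $CH^2$. Thus its Fourier sum $u_n$ of degree $n=\lceil CH\rceil$ is within $h^2$ of $u$. Bernstein's inequality gives
$$\|u_n\|_\infty\le CHt+Cdn\|u_n\|_\infty .$$
Since $dn\to0$, we conclude that $\|u\|_\infty\le CHt$.

At every pixel inside $\mathcal C$ we have $|Y'|\ge\theta$. Hence $|Y'|\ge\theta-CHh>0$ throughout the interior, and $\log(Y'/Y)$ is holomorphic there. Its real part is $O(Ht)$ by the maximum principle. The Borel–Carathéodory inequality gives a unimodular $\alpha$ with $|Y'-\alpha Y|\le CHt$ on $\mathbb D(x,1/2)$.

**Step 4: continuation.** Apply Hadamard's three circles theorem to $e^{\pi|z|^2/2}\tau_{-x}(Y'-\alpha Y)$, with radii $1/2$, $3\ell_0$ and $H^{1/3}$. The outer circle has weight
$$\frac{\log(6\ell_0)}{\log(2H^{1/3})}\le\frac\epsilon5 .$$
On $\mathbb D(x,3\ell_0)\supset B_{\ell_0}$ we obtain
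$$|Y'-\alpha Y|\le(CHt)^{1-\epsilon/5}e^{CH^{2/3}}\le h^{2-\epsilon}.\qquad∎$$

For unimodular vectors $\sigma,\sigma'$ on a finite set, let $d_\kappa(\sigma',\sigma)$ be the least $t$ with the following property: for some unimodular $\alpha$, we have $|\sigma'-\alpha\sigma|\le t$ outside a fraction $\kappa$ of the set.

For $\ell\in h\mathbb N$, let $Q_x(\ell)$ be the set of pixels in $x+B_\ell$. Write $\sigma=Y/|Y|$ and $\sigma'=Y'/|Y'|$. Define
$$D(\ell,\kappa)=d_\kappa(\sigma',\sigma)\quad\text{on }Q_0(\ell),$$
where $Y'$ is a replica given the bits in $Q_0(2\ell)$.

By Markov's inequality, the fraction of pixels with $|Y|<2h^\epsilon$ exceeds $\kappa$ with probability at most $Ch^{2\epsilon}/\kappa$. So Lemma 2 gives, for each fixed $\kappa>0$,
$$\mathbb P\big(D(\ell_0,\kappa)>h^{2-2\epsilon}\big)\le2H^{-100}. \tag{11}$$

The next lemma gives two ways to increase the scale. The first reduces the probability of failure. The second nearly preserves the variance.

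**Lemma 3.** *Let $\ell\ge1$, $n\ge2$, $n\ell\le L$ and $0<\kappa<1/8$. Put*
$$w=\max(\ell,H),\qquad m=\lceil w/\ell\rceil,\qquad\varpi=e^{-w^2/2}+L^{-200}.$$
*The following hold with an absolute constant $C$.*

*(a) Suppose that $\mathbb P(D(\ell,\kappa)>\delta)\le q$, that $t\ge\delta\ge\varpi$, and that $n(q+\varpi+m^2\delta^2/t^2)\le\kappa/C$. Then*
$$\mathbb P\big(D(n\ell,C\kappa)>Ct\big)\le Cm\,e^{-\kappa^2n/(Cm)}+2L^{-200}.$$

*(b) Suppose that $\mathbb P(D(\ell,\kappa)>1/100)\le q$. Then*
$$\mathbb ED(n\ell,C\kappa)^2\le C\kappa^{-1}m^2\big(\mathbb ED(\ell,\kappa)^2+\varpi\big)\log n+Cn^2(q+\varpi).$$

*Proof.* **Local variables.** Consider the sites $x\in\ell\{-n,\dots,n\}^2$. At each site, use independent randomness $U_x$ to sample the phases $\sigma^x$ of a replica given the bits in $Q_x(2\ell)$.

Truncate at range $w$, and put $\eta=e^{-w^2}$. Let $\mathcal O$ be the event that $|Y-\tilde Y|\le\eta$ at all pixels of $B_{2L}$. Since $w\ge H$ and $\log L\le h^{-4}$,
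$$\mathbb P(\mathcal O^c)\le CL^2h^{-2}\exp(-e^{(\pi-2)w^2})\le L^{-200}.$$
Call $x$ *safe* if $\big||\tilde Y|-\theta\big|>\eta$ and $|\tilde Y|>\sqrt\eta$ on $Q_x(2\ell)$. By (F2), this fails with probability at most $\sqrt\eta$. On $\mathcal O$, the true and truncated bits agree on $Q_x(2\ell)$ for every safe $x$. Moreover, $\tilde\sigma=\tilde Y/|\tilde Y|$ is within $2\sqrt\eta$ of $\sigma$ there.

Let $\tilde\sigma^x$ be obtained by applying the same sampling rule, with the same $U_x$, to the truncated bits. Put $\delta_x=d_\kappa(\tilde\sigma^x,\tilde\sigma)$ on $Q_x(\ell)$, with optimal phase $\alpha_x$. Outside an event of probability $\varpi$, the site $x$ is safe and $\delta_x$ is within $2\sqrt\eta$ of a copy of $D(\ell,\kappa)$.

For each positively oriented edge $xy$, let $a_{xy}$ be an optimal phase for $d_{4\kappa}(\tilde\sigma^y,\tilde\sigma^x)$ on $Q_x(\ell)\cap Q_y(\ell)$. All such phases are chosen by fixed measurable rules. Set
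$$\omega_{xy}=\arg(a_{xy}\alpha_x\bar\alpha_y)\in(-\pi,\pi].$$
The intersection contains at least half of each box, and $8\kappa<1$. Comparing the two alignments at a pixel where both hold gives
$$|\omega_{xy}|\le\pi(\delta_x+\delta_y). \tag{12}$$
All these variables are local functions of $(N,U)$. Families of them at distance at least $Cm$ lattice steps are independent.

Now let $N'$ be a replica of $N$ given the bits in $Q_0(2n\ell)$, independent of $U$. Define the primed variables from $(N',U)$, which has the same law as $(N,U)$.

On $\mathcal O\cap\mathcal O'$, at sites that are safe for both noises, the two local samples coincide. So do the phases $a_{xy}$ between such sites. Writing $\psi_x=\alpha_x\overline{\alpha'_x}$, we therefore have
$$\psi_x\bar\psi_y=e^{i(\omega_{xy}-\omega'_{xy})},\qquad|\sigma'-\psi_x\sigma|\le\delta_x+\delta'_x+4\sqrt\eta. \tag{13}$$
The inequality holds outside a fraction $2\kappa$ of $Q_x(\ell)$.

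**(a)** Let $\omega^\circ=\omega\mathbf 1\{|\omega|\le6\pi\delta\}$. Call a row or column *good* if all its sites are safe with $\delta_x\le3\delta$, and all partial sums of $\omega^\circ-\mathbb E\omega^\circ$ along it have modulus at most $t$.

Split its edges into $Cm$ independent subsequences and apply Kolmogorov's maximal inequality. The probability that it is not good is at most
$$Cn(q+\varpi+m^2\delta^2/t^2)\le\kappa/2 .$$
Next split the rows into $Cm$ independent families, do the same for the columns, and apply Hoeffding's inequality. Except with probability $Cme^{-\kappa^2n/(Cm)}$, a fraction at least $1-2\kappa$ of the rows, and of the columns, is good for both $N$ and $N'$.

Along such a line, $\omega=\omega^\circ$ by (12), and the deterministic means cancel in (13). Thus $\psi$ varies by at most $4t$ along it. One such row meets every such column, so $\psi$ is within $8t$ of a single constant on all these columns. The boxes $Q_x(\ell)$ cover $Q_0(n\ell)$ with bounded overlap. The inequality in (13) now proves (a).

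**(b)** Work on the event that $\mathcal O\cap\mathcal O'$ holds and that all sites are safe for both noises, with $\delta_x,\delta'_x\le1/50$. Its complement has probability at most $Cn^2(q+\varpi)$.

By (13), the circulation of $\omega-\omega'$ around a lattice face lies in $2\pi\mathbb Z$. By (12), it has modulus less than $2\pi$. Hence it vanishes, and $\omega-\omega'$ is a gradient. For any unit flow $j$ from $0$ to $x$,
$$|\psi_x-\psi_0|\le\Big|\sum_ej_e(\omega_e-\omega'_e)\Big|.$$

The square grid has a deterministic unit flow with $\sum j_e^2\le C\log n$; see [14, Chapter 2]. Since $\omega$ and $\omega'$ have the same law, the unconditional second moment of the right side is at most
$$4\operatorname{Var}\Big(\sum_ej_e\omega_e\Big)\le Cm^2\big(\mathbb ED(\ell,\kappa)^2+\varpi\big)\log n .$$
Here we used finite-range dependence and (12).

At all but a fraction $\kappa$ of the sites, the quantity $(|\psi_x-\psi_0|+\delta_x+\delta'_x+4\sqrt\eta)^2$ is at most $1/\kappa$ times its average over $x$. Together with (13) and $D\le2$, this proves (b). ∎

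We now finish the proof of Theorem 2. Fix a small $\kappa>0$, and put $\kappa_j=C^j\kappa$ with $C$ from Lemma 3. Other constants may now depend on $\kappa$.

**First scale.** Let $\ell_1=\lceil H^{10}\rceil\ell_0$. Apply Lemma 3(a) to (11), with $t=H^7h^{2-2\epsilon}$ and $m\le H+1$. This gives
$$\mathbb P\big(D(\ell_1,\kappa_1)>h^{2-3\epsilon}\big)\le h^{100}.$$
From now on $m=1$.

**Second scale.** Let $\ell_2=\lceil h^{-4+7\epsilon}\rceil\ell_1$. Lemma 3(a) applies with $t$ a small constant, because $h^{-4+7\epsilon}h^{4-6\epsilon}\to0$. Using $\log L\le h^{-4+8\epsilon}$, and also applying Lemma 3(b), we get
$$\mathbb P\big(D(\ell_2,\kappa_2)>1/100\big)\le3L^{-200},\qquad\mathbb ED(\ell_2,\kappa_2)^2\le CHh^{4-6\epsilon}.$$

**Third scale.** Choose a multiple $\ell$ of $\ell_2$ in $[L/5,L/4]$. At scale $\ell_2$ we have $\varpi\le2L^{-200}$. So Lemma 3(b) gives
$$\mathbb ED(\ell,\kappa_3)^2\le CHh^{4-6\epsilon}\log L+CL^{-198}\longrightarrow0 .$$

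The scale $\ell$ does not depend on $\kappa$, and $\kappa$ is arbitrarily small. Lemma 2, shifted to each pixel of $B_\ell$, shows that $|Y'(p)|-|Y(p)|\to0$ in probability, uniformly in $p$. Now use
$$|Y'-\alpha Y|\le\big||Y'|-|Y|\big|+|Y|\,|\sigma'-\alpha\sigma|$$
and the bounded fourth moments of $Y$ and $Y'$. This proves the theorem with the integral replaced by an average over pixels.

Finally, let $p$ be a pixel nearest to $z$. Then $Y(z)$ differs by $O(h)$ in $L^2$ from $Y(p)$ times a deterministic phase. The same holds for $Y'$, with the same phase. This gives the integral form. ∎

### 6.3 Proof of Theorem 3

Constants depend only on $\gamma$. We may assume that $L$ is large, $\rho^2\le\log L$ and $\lambda\le L^{\gamma/8}$. Otherwise (2) is trivial for suitable $c,C$. Put $f=\lambda s$ and $w=\log L$.

Under either hypothesis, $|Y-\tilde Y|\le e^{-w^2}$ at all observed pixels, except with probability $L^{-2}$. By (F2) and a union bound, $S=\tilde S$ on $B_L$ except with probability $1/L$. It suffices to bound the total variation distance for the truncated bits.

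**Step 1: independent cells.** Choose $\ell\in h\mathbb N$ between $L^{\gamma/2}$ and $2L^{\gamma/2}$. Let $u$ be uniform on $[0,2\ell)^2$, and take $\Gamma=u+h\mathbb Z^2$. Its offset is uniform, as required.

Consider the cells $C_x=x+B_{\ell-w}$, for $x\in u+2\ell\mathbb Z^2$. Give the observer $u$, all truncated bits, and $Z$ outside the cells. Each disc $\mathbb D(p,w)$ meets at most one cell. Conditionally on the revealed noise, the bits attached to different cells are therefore independent.

Put $f_x=f\mathbf 1_{C_x}$ and $f^\circ=\sum_xf_x$. Replacing the mean $f$ by $f^\circ$ changes the law by at most $\|f-f^\circ\|$ in total variation, and
$$\mathbb E_u\|f-f^\circ\|^2\le C\lambda^2w/\ell. \tag{14}$$

Under the mean $f^\circ$, the revealed noise has its null law. The conditional likelihood ratio for the cell $C_x$ is
$$\Lambda_x=\mathbb E_0\big[e^{2\operatorname{Re}\langle N,f_x\rangle-\|f_x\|^2}\,\big|\,\mathcal G_x\big],\qquad\mathcal G_x=\sigma(\tilde S,N|_{C_x^c}).$$
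We have $\|f_x\|^2\le16\lambda^2L^{-\gamma}\le1$. The exponential differs from $1+2\operatorname{Re}\langle N,f_x\rangle$ by $O(\|f_x\|^2)$ in $L^2$.

Relative entropy is additive over the cells, and is bounded by the $\chi^2$ divergence. So the relative entropy between the laws with means $f^\circ$ and $0$ is at most
$$\sum_x\mathbb E_0(\Lambda_x-1)^2\le8\sum_x\mathbb E_0\big|\mathbb E_0[\langle N,f_x\rangle\mid\mathcal G_x]\big|^2+C\lambda^4L^{-\gamma}. \tag{15}$$

**Step 2: averaging over shifts.** For the grid $h\mathbb Z^2$ and the cell centered at the origin, define the linear map
$$T:\mathcal F\to L^2(\mathbb P_0),\qquad Tv=\mathbb E_0\big[\overline{\langle N,v\mathbf 1_{C_0}\rangle}\,\big|\,\mathcal G_0\big].$$
By shift invariance, the term indexed by $x$ on the right of (15) is $\|T\tau_{-x}f\|^2$. Moyal's identity (1) gives
$$\mathbb E_u\sum_x\|T\tau_{-x}f\|^2=\frac1{4\ell^2}\int\|T\tau_{-y}f\|^2\,dy=\frac{\lambda^2}{4\ell^2}\|T\|_{HS}^2. \tag{16}$$

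Also $\|T\|_{HS}^2=\int\|Tk_z\|^2dz$. For $z\in B_{\ell-w-\sqrt\ell}$, Theorem 1 with $r=\sqrt\ell$ gives $\|Tk_z\|^2\le CL^{-c/\rho^2}$. For the remaining $z$, the bound $\|Tk_z\|\le\|k_z\mathbf 1_{C_0}\|$ contributes at most $C\ell^{3/2}$ to the integral. Therefore
$$\|T\|_{HS}^2\le C\ell^2L^{-c/\rho^2}. \tag{17}$$

Combining (14)–(17) with Pinsker's inequality bounds the total variation distance by $C(1+\lambda)L^{-c/\rho^2}$, after decreasing $c$. The optimal sum of errors is one minus this distance. ∎

### 6.4 Proof of Corollary 1

For $k_0/2<k\le k_0$, we have $\sup|e_k|\le L^{-1/2}$. Repeat the preceding proof with $\gamma=1/2$. This time choose $u$ uniformly among the pixels of the fixed grid in a square of side $2\ell$. The bounds (14), (15) and (17) still hold.

Only the $O(L^2/\ell^2)$ cells meeting $B_{L+w}$ affect the observations, so we keep only those. Orthonormality gives, for each of them,
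$$\sum_k\|T\tau_{-x}e_k\|^2\le\|T\|_{HS}^2 .$$
Since $k_0\ge L^2$, averaging over $k_0/2<k\le k_0$ replaces (16), up to a constant factor. The bound on total variation thus holds on average over $k$, and hence for some $k$. ∎

### 6.5 Proof of Theorem 4

Use the procedure of Section 5, and first let $f=0$. Choose a unimodular $\alpha$ minimizing the norm of
$$\mathcal D=(Y'-\alpha\,\tau_{-u}Y)\mathbf 1_{B_\ell}.$$
The law of $\mathcal D$ does not depend on $u$. By Theorem 2, $\mathbb E\|\mathcal D\|^2=o(L^2)$.

The variable $u$ is uniform on a square of side at least $L/20$. Applying (1) to $P\mathcal D$, we get, for every unit $s\in\mathcal F$,
$$\mathbb E|\langle\tau_u\mathcal D,s\rangle|^2\le\frac{400}{L^2}\,\mathbb E\|\mathcal D\|^2\le\varepsilon_L^2,$$
where $\varepsilon_L\to0$ does not depend on $s$ or $h$.

Next,
$$\langle\hat Y,s\rangle-\alpha\langle Z,s\rangle=\langle\tau_u\mathcal D,s\rangle-\alpha\big\langle Z,P(s\mathbf 1_{\mathbb C\setminus(u+B_\ell)})\big\rangle .$$
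Since $u+B_\ell\supset B_{L/10}$, the last term has $L^2$ norm at most $\|s\mathbf 1_{\mathbb C\setminus B_{L/10}}\|$.

For general $f$, the likelihood ratio of the data is $\exp(2\operatorname{Re}\langle Z,f\rangle-\|f\|^2)$. Its $L^2(\mathbb P_0)$ norm is $e^{\|f\|^2}$. Cauchy–Schwarz completes the proof. ∎

### 6.6 Proof of Theorem 5

If $a<1/4$, then $\rho^{-2}\log L=h^4\log L\to\infty$, and Theorem 3 gives $\mathcal R(\lambda s_L)\to1$.

If $a>1/4$, Theorem 4 shows that $|\langle\hat Y,s_L\rangle|-|\langle Z,s_L\rangle|\to0$ in probability under both hypotheses. The variable $|\langle Z,s_L\rangle|$ has the continuous law of $|\xi|$ under the null, and that of $|\lambda+\xi|$ under the alternative. Comparing $|\langle\hat Y,s_L\rangle|$ with the optimal matched-filter threshold therefore gives a risk tending to $\mathcal R^*(\lambda)$. The reverse inequality was shown in Section 4.2. ∎

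## 7 Conclusion and future work

For signals of bounded energy, one spectrogram level set can replace the complete data modulo a global phase, provided its mesh shrinks slightly faster than $(\log L)^{-1/4}$. This exponent is sharp. At fixed resolution, detecting any spread-out signal costs a polynomial factor in strength.

Several questions remain. We have not determined the behavior when $h^4\log L$ tends to a constant, nor proved an upper bound matching the exponent in Theorem 3 at fixed $h$. It would be useful to replace posterior sampling by a provably fast procedure. Our proofs concern complex noise and the Gaussian window. Real noise, as used in [9], and other windows are not treated here.

## References

1. E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, Group synchronization on grids, arXiv:1706.08561.
2. R. Alaifari and P. Grohs, Gabor phase retrieval is severely ill-posed, arXiv:1805.06716.
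3. R. Bardenet, J. Flamant and P. Chainais, On the zeros of the spectrogram of white noise, *Appl. Comput. Harmon. Anal.* 48 (2020).
4. E. Chassande-Mottin and P. Flandrin, On the time-frequency detection of chirps, *Appl. Comput. Harmon. Anal.* 6 (1999).
5. J. Chen and M. Yuan, One-bit phase retrieval: optimal rates and efficient algorithms, arXiv:2405.04733.
6. P. Flandrin, Time-frequency filtering based on spectrogram zeros, *IEEE Signal Process. Lett.* 22 (2015).
7. C. Garban and A. Sepúlveda, Statistical reconstruction of the GFF and KT transition, *J. Eur. Math. Soc.* 26 (2024).
8. C. Garban and T. Spencer, Continuous symmetry breaking along the Nishimori line, arXiv:2109.01617.
9. S. Ghosh, M. Lin and D. Sun, Signal analysis via the stochastic geometry of spectrogram level sets, *IEEE Trans. Signal Process.* 70 (2022); arXiv:2105.02471.
10. K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.
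11. P. Grohs and L. Liehr, On foundational discretization barriers in STFT phase retrieval, arXiv:2111.02227.
12. P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, arXiv:1706.04374.
13. A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, *Proc. STOC*, 2020.
14. R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.
15. O. A. McBryan and T. Spencer, On the decay of correlations in SO(n)-symmetric ferromagnets, *Comm. Math. Phys.* 53 (1977).
16. N. D. Mermin and H. Wagner, Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models, *Phys. Rev. Lett.* 17 (1966).
17. P. Miłoś and R. Peled, Delocalization of two-dimensional random surfaces with hard-core constraints, *Comm. Math. Phys.* 340 (2015).
18. J. M. Miramont, R. Bardenet, P. Chainais and F. Auger, Benchmarking multi-component signal processing methods in the time-frequency plane, arXiv:2402.08521.
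19. S. Muirhead and H. Vanneuville, The sharp phase transition for level set percolation of smooth planar Gaussian fields, arXiv:1806.11545.
20. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
21. A. Poinas and R. Bardenet, On two fundamental properties of the zeros of spectrograms of noisy signals, arXiv:2507.13829.
22. T. Richthammer, Translation-invariance of two-dimensional Gibbsian point processes, *Comm. Math. Phys.* 274 (2007).
23. J. L. Romero and M. Speckbacher, Estimation of binary time-frequency masks from ambient noise, arXiv:2205.10205.
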